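# Inertia in linearly constrained Lagrangian methods: sharp dependence of the convergence region and the iteration count on the penalty parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** The local convergence theorem for the linearly constrained Lagrangian method reads the same for every fixed penalty parameter $c$. We ask how the region of convergence depends on $c$. We assume the strict Mangasarian–Fromovitz constraint qualification, the strong second-order sufficient condition, and a curvature condition on the constraints that is generic when no bounds are active. We prove that every trajectory with primal steps below a fixed threshold converges if its initial primal error, infeasibility and multiplier error are at most $\varepsilon$, $\varepsilon c^{-1/4}$ and $\varepsilon c^{1/2}$, respectively, with $\varepsilon$ independent of $c\ge1$. Quadratic convergence sets in after $O(c^{1/2})$ iterations. In general, none of these exponents can be improved. For quadratic constraints that are curved in every tangent direction, we also prove a nonlocal result. If $c$ is large and the subproblems are solved globally, the method converges without safeguards from every point of a compact level set of the feasible set. This requires that the Mangasarian–Fromovitz condition hold on the level set, that the solution be its only stationary point, and that the objective be bounded below by a quartic. Both proofs rest on an energy function in which the multiplier error plays the role of momentum.

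**Keywords** Linearly constrained Lagrangian method · Penalty parameter · Region of convergence · Lyapunov function · Semistability · Quadratic constraints

## 1 Introduction

This paper concerns the linearly constrained Lagrangian (LCL) method for the problem

$$\text{minimize } f(x)\quad\text{subject to } F(x)=0,\quad x\in X=\{x\in\mathbf R^n\mid x_i\ge0,\ i\in I\}. \tag{1.1}$$

Here $I\subset\{1,\dots,n\}$, and $f:\mathbf R^n\to\mathbf R$ and $F:\mathbf R^n\to\mathbf R^l$ have locally Lipschitz-continuous second derivatives. Set

$$L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle,\qquad D(x)=\{z\in X\mid F(x)+F'(x)(z-x)=0\}.$$

Given $(x^k,\lambda^k)\in X\times\mathbf R^l$, the method takes for $x^{k+1}$ a stationary point of

$$\text{minimize } L(x,\lambda^k)+\frac c2\|F(x)\|^2\quad\text{subject to } x\in D(x^k), \tag{1.2}$$

and adds to $\lambda^k$ a multiplier of the linearized constraints. The case $c=0$ is Robinson's method [13]. The penalty term was introduced by Murtagh and Saunders [11] and is used in MINOS.

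For $x\in X$, let $A(x)=\{i\in I\mid x_i=0\}$, and let $\Gamma(x)$ be the cone of vectors $\mu\ge0$ with $\mu_i=0$ for $i\notin A(x)$. A *trajectory* is a finite or infinite sequence with $x^0\in X$, $x^{k+1}\in D(x^k)$, $\mu^{k+1}\in\Gamma(x^{k+1})$ and

$$f'(x^{k+1})+(F'(x^{k+1}))^{\rm T}(\lambda^k+cF(x^{k+1}))+(F'(x^k))^{\rm T}(\lambda^{k+1}-\lambda^k)=\mu^{k+1}. \tag{1.3}$$

We call it a *$\delta$-trajectory* if $\|x^{k+1}-x^k\|\le\delta$ for all $k$. Dual steps are not restricted.

A feasible point $\bar x$ is stationary, with multiplier $(\bar\lambda,\bar\mu)$, if $\frac{\partial L}{\partial x}(\bar x,\bar\lambda)=\bar\mu\in\Gamma(\bar x)$. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at a feasible $x$ if $\operatorname{rank}F'(x)=l$ and some $\zeta\in\ker F'(x)$ has $\zeta_{A(x)}>0$. Equivalently, $(F'(x))^{\rm T}p\in\Gamma(x)$ only for $p=0$. Strict MFCQ (SMFCQ) requires in addition that the multiplier be unique. With $P=\{i\mid\bar\mu_i>0\}$, the strong second-order sufficient condition (SSOSC) is

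$$\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda)[\xi,\xi]>0\quad\text{for all }\xi\in\ker F'(\bar x)\setminus\{0\}\text{ with }\xi_P=0.$$

The usual condition (SOSC) asks this only when also $\xi_{A(\bar x)}\ge0$. The two coincide under strict complementarity.

Izmailov and Solodov interpreted LCL as an inexact Josephy–Newton method and obtained the following result, stated by them for $I=\{1,\dots,n\}$.

**Theorem 1.1** ([9, Corollary 3.1]) *Let a local solution $\bar x$ of (1.1) satisfy SMFCQ and SOSC, and fix $c\ge0$. Then there are $\delta>0$ and a neighborhood of $(\bar x,\bar\lambda,\bar\mu)$ from each point of which there starts a trajectory with primal-dual steps of length at most $\delta$. All such trajectories converge quadratically to $(\bar x,\bar\lambda,\bar\mu)$.*

Later work deals with primal rates [6] and weaker smoothness [8]. In these results the neighborhood depends on $c$ in an unspecified way. The argument of [9] treats the penalty term as an error that grows with $c$, so it cannot show any benefit from this term. We ask: *what happens to the region of convergence, and to the number of iterations, as $c$ grows?*

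The answer involves the curvature of the constraints, because on $D(x^k)$ the value $F(x)$ is just the linearization error.

**Definition 1.1** A feasible point $x$ satisfies

- (C1) if $F''(x)[\xi,\xi]\ne0$ for all $\xi\in\ker F'(x)\setminus\{0\}$;
- (C2) if $A(x)=\emptyset$ and, for every $\xi\in\ker F'(x)\setminus\{0\}$ with $F''(x)[\xi,\xi]=0$, the operator $F''(x)[\xi]$ maps $\ker F'(x)$ onto $\mathbf R^l$.

Condition (C1) holds, for instance, if some linear combination of the constraint Hessians is positive definite on $\ker F'(x)$. Condition (C2) is a 2-regularity requirement in the spirit of [2]. When no bounds are active, Sard's theorem shows that it holds for almost every value of $F''(x)$.

In Sect. 3 we assume SMFCQ, SSOSC, and (C1) or (C2) at $\bar x$. We find $\varepsilon,\delta,K>0$, independent of $c\ge1$, such that all $\delta$-trajectories starting in the region

$$\|x^0-\bar x\|\le\varepsilon,\qquad\|F(x^0)\|\le\varepsilon c^{-1/4},\qquad\|\lambda^0-\bar\lambda\|\le\varepsilon c^{1/2} \tag{1.4}$$

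satisfy

$$\sqrt c\,(\|x^k-\bar x\|+\|\mu^k-\bar\mu\|)+\|\lambda^k-\bar\lambda\|\le2^{-2^{k-k_0}}\quad\forall k\ge k_0=\lceil K\sqrt c\,\rceil. \tag{1.5}$$

As $c$ grows, this region keeps its width along the feasible set, becomes thinner across it, and expands in the dual space.

In Sect. 4 we consider quadratic constraints and globally solved subproblems. For large $c$, convergence then holds from an entire compact level set on which MFCQ and (C1) hold and $\bar x$ is the only stationary point, provided $f$ is bounded below by a quartic. Section 5 shows that the exponents in (1.4) and (1.5) are optimal in the worst case. It also shows that the local theorem fails if SSOSC is replaced by SOSC or if the curvature condition is omitted.

The mechanism is as follows. With $p^k=\lambda^k+cF(x^k)$, the objective of (1.2) equals, up to a constant,

$$L(x,p^k)+\frac c2\|F(x)-F(x^k)\|^2.$$

For large $c$ it is $p^k$, rather than $\lambda^k$, that approximates $\bar\lambda$. So the method penalizes the *change* in infeasibility. Since $F(x^k)$ is nearly a quadratic function of the previous step, the method tends to repeat the length of that step. It has inertia, with $\|\lambda^k-\bar\lambda\|^2/c$ acting as kinetic energy.

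Some ingredients come from earlier work. Energy functions are the usual tool for inertial methods [1, 12], and the quantity $\|\lambda-\bar\lambda\|^2/c$ is standard in the proximal analysis of the method of multipliers [14]. For the latter method, a dual region that grows with $c$ is classical [3, Proposition 2.4]. The form (2.5) of the iteration, and a related estimate of $p^k$, appear in Friedlander and Saunders [7], who also remark that the effect of the penalty term in LCL is not understood theoretically. The global convergence results for LCL that we know of modify the algorithm, by a preliminary phase [4] or by elastic variables and parameter updates [7]. The fixed-penalty analysis in [10] concerns a different iteration, with linear systems as subproblems and the classical multiplier update. Here, the iteration (1.3) is left unchanged.

Norms and inner products are Euclidean. The letter $C$ denotes positive constants that may change from line to line. They never depend on $c$ or on the trajectory, and they remain valid when the radii $r$ and $\delta$ introduced below are decreased.

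## 2 Energy estimates for one iteration

To cover the local and the nonlocal case together, we make the following assumption throughout this section.

**(A)** The stationary point $\bar x$ satisfies SMFCQ and SSOSC. It belongs to a compact set $S$ of feasible points on which MFCQ holds. Each $x\in S\setminus\{\bar x\}$ is nonstationary and has $f(x)>f(\bar x)$. Either (C1) holds on $S$, or $S=\{\bar x\}$ and (C2) holds at $\bar x$.

Replacing $f$ by $L(\cdot,\bar\lambda)-f(\bar x)$ and $\lambda$ by $\lambda-\bar\lambda$ does not change the iteration. In all proofs we therefore take

$$\bar\lambda=0,\qquad f(\bar x)=0,\qquad f'(\bar x)=\bar\mu.$$

Set $\Omega_r=\{x\in X\mid\operatorname{dist}(x,S)\le r\}$.

By SSOSC, the form $f''(\bar x)[\xi,\xi]+C\|F'(\bar x)\xi\|^2+C\|\xi_P\|^2$ is positive definite for large $C$. Also, $\|x_P\|^2=o(\langle\bar\mu,x\rangle)$ as $x\to\bar x$ in $X$. Hence there is $\beta>0$ such that

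$$\tfrac12f''(\tilde x)[z-x,z-x]+\tfrac12\langle\bar\mu,x\rangle\ge\beta\|z-x\|^2-C\|F'(x)(z-x)\|^2 \tag{2.1}$$

for all $x,\tilde x,z\in X$ close enough to $\bar x$ with $z_P=0$.

**Lemma 2.1** *There exist $r\in(0,1]$ and $\kappa>0$ such that the following hold for all $x\in\Omega_{2r}$.*

(a) *For all $p\in\mathbf R^l$ and $\mu\in\Gamma(x)$,*

$$\|x-\bar x\|+\|p\|+\|\mu-\bar\mu\|\le C\big(\|f'(x)+(F'(x))^{\rm T}p-\mu\|+\|F(x)\|\big). \tag{2.2}$$

(b) $f(x)\ge\kappa\|x-\bar x\|^2-C\|F(x)\|^2$.

(c) *If $z\in X$ and $\|z-x\|\le r$, then $\operatorname{dist}(z,D(x))\le C\|F(x)+F'(x)(z-x)\|$.*

(d) *If (C1) holds on $S$, then $\|\xi\|^2\le C(\|F''(x)[\xi,\xi]\|+\|F'(x)\xi\|^2)$ for all $\xi\in\mathbf R^n$.*

*Proof* (a) For $(x,p,\mu)$ near $(\bar x,0,\bar\mu)$, estimate (2.2) is the semistability property, which holds under SMFCQ and SOSC [5]; see also [9, Sect. 1].

If (a) fails, there are triples $(x^j,p^j,\mu^j)$ with $x^j\to\tilde x\in S$, along which the bracket on the right of (2.2) is $o(1)$ times the left-hand side. If $(p^j,\mu^j)$ is unbounded, normalizing and passing to a limit gives $(p,\mu)\neq0$ with $(F'(\tilde x))^{\rm T}p=\mu\in\Gamma(\tilde x)$, contrary to MFCQ. Otherwise the bracket tends to zero, so every accumulation point consists of a stationary point in $S$ and a multiplier. The triples then converge to $(\bar x,0,\bar\mu)$, contrary to semistability.

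(b) Near $\bar x$, we have $f(x)=\langle\bar\mu,x\rangle+\frac12f''(\tilde x)[x-\bar x,x-\bar x]$ for some $\tilde x\in[\bar x,x]$, and $F'(x)(x-\bar x)=F(x)+O(\|x-\bar x\|^2)$. Apply (2.1) with $z=\bar x$. On the rest of $\Omega_{2r}$, $f$ is bounded below by a positive constant if $r$ is small.

(c) Let $x$ and $z$ be near $\tilde x\in S$, and put $b=F(x)+F'(x)(z-x)$. Let $\zeta(x)$ be the projection onto $\ker F'(x)$ of the vector given by MFCQ at $\tilde x$. For a large fixed $t$, the point $z-(F'(x))^\dagger b+t\|b\|\zeta(x)$ lies in $D(x)$, where $\dagger$ denotes the pseudoinverse. Compactness of $S$ makes the estimate uniform.

(d) This follows from homogeneity in $\xi$ and compactness of $S$. □

Let $c\ge1$ and $0<\delta\le r$. A *$\delta$-step* is one iteration (1.3), from $(x,\lambda)$ to $(x_+,\lambda_+,\mu_+)$, with $x\in\Omega_r$ and $\|x_+-x\|\le\delta$. For such a step we write

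$$\xi=x_+-x,\quad u=\lambda_+-\lambda,\quad y=F(x),\quad y_+=F(x_+),\quad p_+=\lambda_++cy_+,$$

$$\sigma=\|\xi\|\|u\|,\qquad w=\|\xi\|^2+\|y\|,\qquad v=\|u\|^2/c,\qquad d=w+v.$$

Since $F'(x)\xi=-y$, Taylor's formula gives

$$\|y\|\le C\|\xi\|,\qquad y_+=\tfrac12F''(x)[\xi,\xi]+O(\|\xi\|^3), \tag{2.3}$$

$$(F'(x_+)-F'(x))\xi=2y_++O(\|\xi\|^3). \tag{2.4}$$

Equation (1.3) can be written as

$$f'(x_+)+(F'(x_+))^{\rm T}p_+-\mu_+=(F'(x_+)-F'(x))^{\rm T}u, \tag{2.5}$$

and so, by (2.2),

$$\|x_+-\bar x\|+\|p_+\|+\|\mu_+-\bar\mu\|\le C(\sigma+\|\xi\|^2). \tag{2.6}$$

For a constant $\nu>0$ to be chosen, define the *energy*

$$E(x,\lambda)=L(x,\bar\lambda)-f(\bar x)+\nu\|F(x)\|+\frac1c\|\lambda-\bar\lambda\|^2.$$

We write $E$ and $E_+$ for its values before and after a step.

**Proposition 2.1** *There exist $\nu,\gamma,\delta,C_0>0$, independent of $c\ge1$, such that every $\delta$-step satisfies*

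$$E_++2\gamma d\le E+C_0\sigma w. \tag{2.7}$$

*Proof* Take the inner product of (2.5) with $\xi$. We use (2.4), the equality $\langle\mu_+,x_+\rangle=0$, and the identities

$$\langle f'(x_+),\xi\rangle=f(x_+)-f(x)+\tfrac12f''(\tilde x)[\xi,\xi]\quad\text{for some }\tilde x\in[x,x_+],$$

$$2c\langle u,y_+\rangle=2\langle u,p_+\rangle-\big(\|\lambda_+\|^2-\|\lambda\|^2+\|u\|^2\big).$$

The result is

$$f(x_+)+\frac{\|\lambda_+\|^2}c+H+v=f(x)+\frac{\|\lambda\|^2}c+R, \tag{2.8}$$

where

$$H=\tfrac12f''(\tilde x)[\xi,\xi]+\langle\mu_+,x\rangle,\qquad R=\frac2c\langle u,p_+\rangle-\langle p_+,F'(x_+)\xi\rangle+O(\sigma\|\xi\|^2).$$

We have $\|F'(x_+)\xi\|\le Cw$ and $\sigma/c\le d$. Thus (2.6) gives

$$R\le C\delta d+C(\sigma+\delta)w.$$

We claim that

$$H\ge\beta\|\xi\|^2-C(\sigma+\delta)w.$$

Suppose first that $\sigma+\delta$ is below a small fixed threshold. By (2.6), $x$ and $x_+$ are then close to $\bar x$, and $\mu_+\ge\bar\mu/2$. Hence $(x_+)_P=0$, and (2.1) gives $H\ge\beta\|\xi\|^2-C\|y\|^2$. This suffices because $\|y\|^2\le C\delta w$. If $\sigma+\delta$ is above the threshold, the claim follows from $H\ge-C\|\xi\|^2$.

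Using (2.3), choose $\nu\in(0,1]$ so that $\nu(\|y_+\|+\|\xi\|^2)\le\beta\|\xi\|^2$ for all steps. Then (2.8) yields

$$E_+-E\le-\nu d+C\delta d+C\sigma w.$$

It remains to take $\delta$ with $C\delta\le\nu/2$ and to set $\gamma=\nu/4$. □

We record bounds for the energy on both sides. By Lemma 2.1(b), after decreasing $r$ we have

$$E(x,\lambda)\ge\kappa\|x-\bar x\|^2+\frac\nu2\|F(x)\|+\frac{\|\lambda\|^2}c\quad\forall x\in\Omega_{2r}. \tag{2.9}$$

By (2.3), (2.6) and $\lambda_+=p_+-cy_+$, every $\delta$-step satisfies

$$\sqrt c\,(\|x_+-\bar x\|+\|\mu_+-\bar\mu\|)+\|\lambda_+\|+c\|y_+\|\le C(c\|\xi\|^2+\|u\|^2)\le Ccd. \tag{2.10}$$

Since $\langle\mu_+,x_+-\bar x\rangle\le0$, we also have $f(x_+)\le\langle\bar\mu-\mu_+,x_+-\bar x\rangle+C\|x_+-\bar x\|^2$. Therefore

$$E_+\le C(d+cd^2). \tag{2.11}$$

The curvature conditions are needed to control the last term in (2.7). Put

$$W=W(x,\lambda)=E(x,\lambda)+c\|F(x)\|^4.$$

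**Proposition 2.2** *If $r$ and $\delta$ are small enough, there is $C_1\ge1$ such that every $\delta$-step, for every $c\ge1$, satisfies*

$$E_++d+c\|y_+\|^2\le C_1W, \tag{2.12}$$

$$E_++\gamma d\le E+C_1(W+c\|y\|^2)\,v. \tag{2.13}$$

*Proof* We first show that for small $r$ and $\delta$, every step satisfies

$$C_0\sigma\le\gamma\qquad\text{or}\qquad\|\xi\|^2\le C(\|y_+\|+\|y\|^2). \tag{2.14}$$

Under (C1), the second alternative follows from Lemma 2.1(d) and (2.3).

Under (C2), suppose that (2.14) fails. Then there is a sequence of steps with $x,x_+\to\bar x$, $\sigma>\gamma/C_0$ and $\|y_+\|+\|y\|^2=o(\|\xi\|^2)$. By (2.6), $p_+/\sigma$ is bounded. Along a subsequence, $\xi/\|\xi\|\to\bar\xi$, $u/\|u\|\to\bar u$ and $p_+/\sigma\to\bar p$. We obtain $F'(\bar x)\bar\xi=0$ and $F''(\bar x)[\bar\xi,\bar\xi]=0$. No bounds are active, so $\mu_+=0$ eventually and $f'(x_+)\to0$. Dividing (2.5) by $\sigma$ and passing to the limit gives

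$$(F'(\bar x))^{\rm T}\bar p=(F''(\bar x)[\bar\xi])^{\rm T}\bar u.$$

Thus the unit vector $\bar u$ is orthogonal to the image of $\ker F'(\bar x)$ under $F''(\bar x)[\bar\xi]$, contrary to (C2). This proves (2.14).

Next, (2.6) and (2.9) imply

$$c\|y_+\|^2\le\frac2c(\|\lambda_+\|^2+\|p_+\|^2)\le C(E_++d). \tag{2.15}$$

If $C_0\sigma\le\gamma$, then (2.7) gives $E_++\gamma d\le E$, and both assertions follow.

Otherwise, let $Q=c\|\xi\|^4$. By Young's inequality,

$$C_0\sigma w\le\gamma v+Cc\|\xi\|^2w^2\le\gamma v+C\big(\delta^2Q+\sqrt{QW}\big).$$

Together with (2.7) and (2.15), this gives

$$E_++d+c\|y_+\|^2\le C\big(W+\delta^2Q+\sqrt{QW}\big).$$

The second alternative in (2.14) gives $Q\le C(c\|y_+\|^2+W)$. For small $\delta$, the last two inequalities imply $Q\le CW$, and (2.12) follows. Finally,

$$C_0\sigma w\le\gamma w+C\sigma^2w,\qquad\sigma^2w=c\|\xi\|^2wv\le(2Q+c\|y\|^2)v.$$

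Substituting in (2.7) proves (2.13). □

We end with a bound on the optimal value of the subproblem. At $(x,\lambda)$, the objective of (1.2) differs by a constant from

$$\varphi(z)=f(z)+\frac1{2c}\|\lambda+cF(z)\|^2.$$

For $x\in\Omega_r$, Lemma 2.1(c) provides $\hat x\in D(x)$ with $\|\hat x-x\|\le C\|F(x)\|$. Then $\|F(\hat x)\|\le C\|F(x)\|^2$, and so

$$\varphi(\hat x)\le f(x)+\frac{\|\lambda\|^2}c+C\big(\|F(x)\|+c\|F(x)\|^4\big)\le CW(x,\lambda). \tag{2.16}$$

## 3 Local convergence, uniformly in the penalty parameter

We now prove the main local result. As in Theorem 1.1, the iterates may be arbitrary stationary points of the subproblems.

**Theorem 3.1** *Let $\bar x$ be a stationary point of (1.1) satisfying SMFCQ and SSOSC with the multiplier $(\bar\lambda,\bar\mu)$. Assume that (C1) or (C2) holds at $\bar x$.*

*Then there exist $\bar\varepsilon,\delta,K>0$ with the following properties. For every $c\ge1$, every $\varepsilon\in(0,\bar\varepsilon]$ and every starting point $(x^0,\lambda^0)\in X\times\mathbf R^l$ satisfying (1.4):*

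(i) *every $\delta$-trajectory satisfies $\|x^k-\bar x\|\le K\sqrt\varepsilon$ for all $k$;*

(ii) *every finite $\delta$-trajectory extends to an infinite one;*

(iii) *every infinite $\delta$-trajectory converges quadratically to $(\bar x,\bar\lambda,\bar\mu)$ and satisfies (1.5).*

*Proof* Assumption (A) holds with $S=\{\bar x\}$, and the argument below is valid for any $S$ satisfying (A). We write $E_k$, $W_k$, $y^k$ for values at the $k$th iterate, and $\xi^k$, $u^k$, $v_k$, $d_k$ for the step leaving it.

(i) Put $\theta=C_1W_0$. By (1.4), $\theta\le C\varepsilon$, so $\theta$ is as small as we wish. We claim that for all $k\ge1$,

$$x^k\in\Omega_r,\qquad E_k\le\theta,\qquad c\|y^k\|^2\le2C_1\theta. \tag{3.1}$$

By (2.9), a point of $\Omega_{2r}$ with energy at most $\theta$ is within $\sqrt{\theta/\kappa}\le r$ of $\bar x$. Thus (3.1) for $k=1$ follows from (2.12).

If (3.1) holds for some $k$, then $c\|y^k\|^4\le(2C_1\theta)^2\le\theta$, so $W_k\le2\theta\le1$. For small $\theta$, the coefficient of $v$ in (2.13) is at most $\gamma/2$. Hence

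$$E_{k+1}+\frac\gamma2d_k\le E_k. \tag{3.2}$$

Together with (2.12), this proves (3.1) for $k+1$. Assertion (i) follows.

(ii) Let $z\in D(x^k)$ and $\|z-x^k\|=\delta$. Then $\|F(z)\|\le C\delta^2$. Choosing first $\delta$ and then $\bar\varepsilon$ small, we obtain from Lemma 2.1(b) and (i) that

$$\varphi(z)\ge f(z)\ge\kappa\delta^2/4-C\delta^4\ge\kappa\delta^2/8.$$

For small $\bar\varepsilon$, the point $\hat x$ in (2.16) is within $\delta$ of $x^k$ and has $\varphi(\hat x)\le C\theta<\kappa\delta^2/8$. So the minimum of $\varphi$ over $\{z\in D(x^k)\mid\|z-x^k\|\le\delta\}$ is attained at a distance less than $\delta$ from $x^k$. This local minimizer of (1.2) is stationary, because the constraints are linear.

(iii) For $k\ge1$, set $T_k=cE_k$ and $\Delta_k=T_k-T_{k+1}$. By (3.2), $cd_k\le2\Delta_k/\gamma$. Then (2.11) gives

$$T_k=\Delta_k+T_{k+1}\le C_2(\Delta_k+\Delta_k^2) \tag{3.3}$$

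with $C_2$ independent of $c$. Fix $\tau\in(0,1]$. Whenever $\Delta_k\ge\tau$, we have $T_k\le2C_2\Delta_k^2/\tau$, and therefore

$$\sqrt{T_k}-\sqrt{T_{k+1}}\ge\frac{\Delta_k}{2\sqrt{T_k}}\ge\sqrt{\frac\tau{8C_2}}.$$

Since $T_1\le c$, there is $k_1\le1+\sqrt{8C_2c/\tau}$ with $\Delta_{k_1}<\tau$. By (3.3), $T_{k_1}\le2C_2\tau$. Hence $cd_k\le C\tau$ for all $k\ge k_1$.

Let $e_k$ be the left-hand side of (1.5). By (2.10), we have $e_k\le C\tau$ for $k>k_1$, and

$$e_{k+1}\le C_3(e_k^2+e_{k+1}^2)$$

with $C_3\ge1$ independent of $c$ and $\tau$. Choose $\tau$ so that $e_k\le1/(4C_3)$ for $k>k_1$. For these $k$ we get $e_{k+1}\le2C_3e_k^2$ and $2C_3e_k\le1/2$. This proves the quadratic rate and (1.5). □

The assumptions are stronger than those of Theorem 1.1, and Examples 5.3 and 5.4 show why. In return, the region of convergence contains a primal-dual ball of radius proportional to $c^{-1/4}$. Moreover, for feasible starting points in a fixed neighborhood of $\bar x$, any given $\lambda^0$ becomes admissible once $c$ is large.

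## 4 Quadratic constraints: convergence from a level set

Far from the solution the energy is not small, and (2.13) allows it to grow. However, it grows by at most a bounded factor if $\sum v_k$ is bounded. We obtain such a bound when $F$ is *quadratic*, that is, when its components are polynomials of degree at most two. The linearization error is then an even function of the step. Consequently, returning from $x^k$ to $x^{k-1}$ is almost feasible and almost free of penalty, which forces approximate descent over two iterations.

**Theorem 4.1** *Let $F$ be quadratic, and let $f(x)/(1+\|x\|^4)$ be bounded below on $X$. Let $S$ be a compact and relatively open subset of a level set $\{x\in X\mid F(x)=0,\ f(x)\le\alpha\}$. Assume that MFCQ and (C1) hold on $S$, that $S$ contains exactly one stationary point $\bar x$, and that $\bar x$ satisfies SMFCQ and SSOSC with the multiplier $(\bar\lambda,\bar\mu)$.*

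*Then there exist $\varepsilon,\bar c,K>0$ such that, for every $c\ge\bar c$ and every $(x^0,\lambda^0)\in X\times\mathbf R^l$ with*

$$\operatorname{dist}(x^0,S)\le c^{-1/2},\qquad\|\lambda^0-\bar\lambda\|\le\varepsilon\sqrt c,$$

*the LCL method in which each $x^{k+1}$ is a global minimizer of (1.2) is well defined, and all its trajectories satisfy (1.5).*

*Proof* A minimizer of $f$ on $S$ is a local solution of (1.1), so it is stationary and equals $\bar x$. Hence (A) holds. We normalize as in Sect. 2 and shift $\alpha$ accordingly. This preserves the quartic lower bound on $f$.

Decrease $r$ so that $\Omega_{2r}$ meets the level set only in $S$. By compactness, there is $\varepsilon\in(0,1]$ such that

$$x\in\Omega_{2r},\quad f(x)\le\alpha+2\varepsilon^2,\quad\|F(x)\|\le\varepsilon\quad\Longrightarrow\quad x\in\Omega_r. \tag{4.1}$$

*Step 1: solvability and step length.* Let $q(\xi)=\frac12F''[\xi,\xi]$. For $x\in\Omega_r$ and $z\in D(x)$ we have $F(z)=q(z-x)$. By Lemma 2.1(d), $\|z-x\|^2\le C(\|F(z)\|+\|F(x)\|^2)$. Therefore

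$$\varphi(z)\ge f(z)+\frac c4\|F(z)\|^2-\frac{\|\lambda\|^2}{2c}\ge\Big(\frac cC-C\Big)\|z-x\|^4-C(1+W(x,\lambda)).$$

For large $c$ the subproblem thus has a global minimizer. By (2.16), every global minimizer $x_+$ satisfies

$$c\|x_+-x\|^4\le C_4(1+W(x,\lambda)). \tag{4.2}$$

*Step 2: the induction hypothesis.* Fix $B,T\ge1$, to be chosen later, and set

$$N=\lceil T\sqrt c\,\rceil,\qquad h=(C_4(1+B)/c)^{1/4}.$$

From now on, the constants $C$ do not depend on $B$ or $T$, while $c$ is taken large depending on both. The symbol $o(1)$ refers to $c\to\infty$ with $B$ and $T$ fixed, uniformly over trajectories.

Suppose that, for some $k\le N$,

$$x^j\in\Omega_r,\quad W_j\le B\qquad(0\le j\le k). \tag{4.3}$$

We shall prove the same for $j=k+1$. By (4.2), $\|\xi^j\|\le h\le\delta$ for $j\le k$, so the estimates of Sect. 2 apply. The starting point satisfies $W_0+c\|y^0\|^2\le C$. Hence (2.12) and (2.16) give

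$$E_1+v_0+c\|y^1\|^2\le C,\qquad\max\{f(x^0),f(x^1)\}\le\alpha+\varepsilon^2+o(1). \tag{4.4}$$

*Step 3: descent over two iterations.* Let $1\le j\le k$ and $b^j=y^{j-1}-y^j$. By (2.3), $\|b^j\|\le Ch$. Since $y^j=q(\xi^{j-1})=q(x^{j-1}-x^j)$, we have

$$F(x^j)+F'(x^j)(x^{j-1}-x^j)=b^j.$$

Lemma 2.1(c) provides $z\in D(x^j)$ with $\|z-x^{j-1}\|\le C\|b^j\|$. As $F(z)=q(z-x^j)$, it follows that $\|F(z)-y^j\|\le Ch\|b^j\|$.

Global optimality of $x^{j+1}$ gives

$$f(x^{j+1})+\frac1{2c}\|p^{j+1}-u^j\|^2\le f(z)+\frac1{2c}\|p^j+c(F(z)-y^j)\|^2.$$

Using $\|b^j\|\le hc\|b^j\|^2+1/(hc)$, we deduce that

$$f(x^{j+1})+\frac{v_j}4\le f(x^{j-1})+\rho_j, \tag{4.5}$$

where

$$\rho_j=C\Big(\frac{\|p^j\|^2+\|p^{j+1}\|^2}c+hc\|b^j\|^2+\frac1{hc}\Big).$$

By (2.6), $\|p^{j+1}\|^2/c\le Ch^2(v_j+1/c)$ for $0\le j\le k$. For $j\ge2$, the identity $cb^j=p^{j-1}-p^j+u^{j-1}$ then gives

$$c\|b^j\|^2\le C(v_{j-1}+v_{j-2}+1/c).$$

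Also, $c\|b^1\|^2\le C$ by (4.4). With $U=\sum_{j=1}^kv_j$, we obtain

$$\sum_{j=1}^k\rho_j\le Ch(U+1)+\frac{CN}{hc}=o(1)(U+1).$$

Sum (4.5) over $j$. Since $f$ is bounded on $\Omega_{2r}$, we conclude that

$$U\le C,\qquad\sum_{j=1}^k\rho_j=o(1). \tag{4.6}$$

Summing (4.5) only over $j=k,k-2,\dots$ and using (4.4) gives $f(x^{k+1})\le\alpha+2\varepsilon^2$. Moreover, $\|y^{k+1}\|\le Ch^2\le\varepsilon$. By (4.1), $x^{k+1}\in\Omega_r$.

*Step 4: the energy stays bounded.* We have $c\|y^0\|^4\le C/c$ and $c\|y^j\|^4\le Cch^8$ for $1\le j\le k+1$. For large $c$ these quantities are at most 1. Thus $G_j=1+\max_{i\le j}E_i$ bounds $W_0,\dots,W_j$. By (2.12), $c\|y^j\|^2\le C_1G_j$ for $j\ge1$. Hence (2.13) gives

$$E_{j+1}+\gamma d_j\le E_j+CG_jv_j\qquad(1\le j\le k). \tag{4.7}$$

So $G_{j+1}\le(1+Cv_j)G_j$. By (4.4) and (4.6),

$$G_{k+1}\le G_1\exp(CU)\le C_5,$$

where $C_5$ does not depend on $B$ or $T$. Choose $B\ge C_5$ so large that also $W_0\le B$. The induction is then complete, and summing (4.7) gives $\sum_{j=1}^Nd_j\le C$.

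*Step 5: entering the local region.* For some $j\le N$ we have $d_j\le C/(T\sqrt c)$. By (2.10),

$$\|x^{j+1}-\bar x\|\le\frac CT,\qquad\|y^{j+1}\|\le\frac C{T\sqrt c},\qquad\|\lambda^{j+1}\|\le\frac{C\sqrt c}T.$$

For large $T$, this iterate satisfies (1.4) with the constant $\bar\varepsilon$ from the proof of Theorem 3.1, carried out for the present $S$. That proof shows that $\delta$-trajectories from this iterate stay in $\Omega_r$ and have $W\le1$. By (4.2) and induction, all further steps are therefore $\delta$-steps when $c$ is large. Theorem 3.1(iii) now gives (1.5), with a larger $K$. □

No localization condition appears in Theorem 4.1, and $\lambda^0=0$ is admissible for large $c$. The penalty term is essential. For example, the theorem applies to a nonzero linear function on a sphere, with any $\alpha$ strictly between its extreme values. With $c=0$ and $\lambda^0=0$, the first subproblem is unbounded at every $x^0\in S\setminus\{\bar x\}$.

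Another application is the minimization of a smooth convex function subject to convex quadratic inequalities, written in the form (1.1) with slacks. Suppose that Slater's condition holds and that the constraint Hessians have a positive definite sum. Then the feasible set is compact and satisfies MFCQ and (C1) everywhere. If the solution satisfies SMFCQ and SSOSC, Theorem 4.1 gives convergence from *every* feasible point, for all large $c$.

We do not know whether Theorem 4.1 extends to nonquadratic constraints.

## 5 Sharpness

The examples are based on problems of the form

$$\text{minimize }\psi(t)\quad\text{subject to } s-g(t)=0,$$

with $x=(t,s)$, a free scalar variable $s$, and solution $\bar x=0$ with $\bar\lambda=0$. There are no bounds unless stated. The linearized constraint determines $s_+$, and (1.3) reduces to

$$\begin{gathered}\lambda_+=c\big(g(t_+)-g(t)-\langle g'(t),t_+-t\rangle\big),\\ \psi'(t_+)+(\lambda_+-\lambda)\big(g'(t_+)-g'(t)\big)=\mu_+.\end{gathered} \tag{5.1}$$

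Here $\mu_+$ is the multiplier of the bounds on $t$, and $F(x_+)=-\lambda_+/c$. In this section we write $\xi=t_+-t$.

*Example 5.1* (the exponents in (1.4)) Let $g(t)=t^2/2$. Let $\psi$ be smooth and even, with $\psi(t)=t^2/2$ near zero, $0\le\psi'\le1$ on $[0,1]$, and $\psi'=0$ on $[1,\infty)$. Theorem 3.1 applies, and (5.1) reads

$$\lambda_+=c\xi^2/2,\qquad\psi'(t+\xi)+\xi(c\xi^2/2-\lambda)=0. \tag{5.2}$$

Let $c>16$ and $a=c^{-1/4}$. Start at $x^0=\bar x$ with $\lambda^0=2\sqrt c$.

Suppose that $t\ge0$ and $\sqrt c\le\lambda\le2\sqrt c$. The left-hand side of the second equation in (5.2) is negative at $\xi=a$ and nonnegative at $\xi=\sqrt{2\lambda/c}$. So it has a root $\xi\in(a,2a]$. For this root, $\lambda-\lambda_+=\psi'(t_+)/\xi$ lies in $[0,1/a]$, and it vanishes if $t_+\ge1$. Fewer than $1/a$ such steps end in $(0,1)$, so $\lambda$ decreases by less than $1/a^2=\sqrt c$ in total.

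The construction therefore continues until two consecutive iterates lie in $[1,\infty)$. By (5.2), the trajectory may then alternate between them forever. All its primal steps are $O(c^{-1/4})$, and it does not converge. For large $c$, all iterates are even strict local minimizers of their subproblems, since the second derivative in $\xi$ is $\psi''(t_+)+3\lambda_+-\lambda\ge\psi''(t_+)+\sqrt c$. Thus the order $c^{1/2}$ in (1.4) is optimal.

Now add a variable $z$, and use the constraints $s-(t^2+z^2)/2=0$ and $z=0$. Theorem 3.1 still applies. Start with the exact multiplier $\lambda^0=0$ at $t^0=s^0=0$, $z^0=2c^{-1/4}$. The first subproblem is solved by $t^1=z^1=0$, and the multiplier of the first constraint becomes $c(z^0)^2/2=2\sqrt c$. From there the preceding trajectory can be followed. So the order $c^{-1/4}$ is optimal, both for the infeasibility and for the radius of a ball of guaranteed convergence.

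*Example 5.2* (the iteration count) Let $\psi(t)=g(t)=t^2/2$, and solve the subproblems globally. Start at a fixed feasible point with $t^0=\rho>0$, and with the exact multiplier $\lambda^0=0$.

The subproblem objective is $(t+\xi)^2/2$ plus an even function of $\xi$. Hence $t\xi\le0$ at a global minimizer, and for $\xi\ne0$, (5.2) gives

$$\lambda_+-\lambda=|t|/|\xi|-1\ge-1.$$

If $\xi=0$, then $t=\lambda_+=0$, and second-order optimality gives $\lambda\le1$. In both cases $\lambda$ decreases by at most 1.

Suppose that $\lambda^k\le\rho\sqrt c/4$ for all $k$. Then $|\xi^k|\le h=(\rho/2)^{1/2}c^{-1/4}$. For $k\le\rho/(2h)$ we have $t^k\ge\rho/2$, so each of these steps increases $\lambda$ by at least $\rho/(2h)-1$. The total increase is at least $\rho\sqrt c/2-O(c^{1/4})$, a contradiction for large $c$.

Thus some $\lambda^k$ exceeds $\rho\sqrt c/4$, and at least $\rho\sqrt c/4-1$ further iterations are needed to bring it below 1. The order $\sqrt c$ in (1.5) is therefore optimal in both theorems.

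*Example 5.3* (SOSC is not enough) Let $t\in\mathbf R^2$, $t\ge0$, and

$$\psi(t)=\tfrac12\|t\|^2+3t_1t_2,\qquad g(t)=\tfrac12\|t\|^2+\tfrac34t_1t_2.$$

At the origin, the active constraint gradients are linearly independent, and SOSC and (C1) hold, but SSOSC fails. With $a=2/\sqrt c$, the pairs $(t,\lambda)$ can run through the cycle

$$((a,0),4)\to((2a,0),2)\to((0,a),4)\to((0,2a),2)\to((a,0),4).$$

Indeed, the first two steps satisfy (5.1) with $\mu_+=(0,9a/2)$ and $\mu_+=(a/2,0)$, and the other two follow by symmetry. For any $\varepsilon,\delta>0$ and all large $c$, this is a nonconvergent $\delta$-trajectory starting in the region (1.4).

*Example 5.4* (the curvature condition cannot be omitted) Let $\psi(t)=t^2/2$ and $g(t)=t^3$. Then SMFCQ and SSOSC hold, while (C1) and (C2) fail. With $t_+=-\theta t$ and $\lambda=cbt^3$, system (5.1) becomes

$$\theta=3ct^4(\theta^2-1)\big((1+\theta)^2(2-\theta)-b\big),\qquad b_+=-\frac1{\theta^3}\Big(b+\frac\theta{3ct^4(\theta^2-1)}\Big).$$

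Suppose that $ct^4\ge1$ and $|b|\le1$. Comparing the two sides of the first equation at $\theta=3/2$ and $\theta=3$ shows that it has a root in $(3/2,3)$. For this root, $|b_+|\le1.4\,(2/3)^3<1$.

Hence, from the feasible point with $t^0=c^{-1/4}$ and $\lambda^0=0$, there is a trajectory along which $|t^k|$ grows by a factor between $3/2$ and $3$ at every step, while $|s^k|\le2|t^k|^3$. It remains a $\delta$-trajectory until it leaves a neighborhood of $\bar x$ that depends only on $\delta$. Since $x^0\to\bar x$ as $c\to\infty$, assertion (i) of Theorem 3.1 fails for every choice of $\bar\varepsilon$, $\delta$ and $K$.
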